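# Decomposing Linear Gaussian Mechanisms using a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who must pick one of two noisy linear releases would like to see something of the data before committing. Xiao, Wang, Zhang and Kifer showed how to arrange this when the noise is Gaussian. Each candidate mechanism is equivalent to a shared, maximally informative *common* mechanism followed by a *residual* mechanism of its own, and all the pieces have explicit formulas.

We give a short, self-contained proof of their decomposition theorem. Two substitutions into one completed square yield their answerability criterion, the constraints that define the common mechanism, and their reconstruction formula. The argument needs no whitening, standardization or singular value decomposition.

## 1 Introduction

Suppose a statistician can afford one noisy summary of a confidential table: a detailed one from a mechanism $\mathcal M_1$, or a coarse one from $\mathcal M_2$. Which is more useful depends on the table, but inspecting the table uses privacy budget. For linear queries with Gaussian noise, Xiao, Wang, Zhang and Kifer [1] proposed the following procedure.

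1. Run a mechanism $\mathcal M_*$ whose output could be simulated from either candidate.
2. Look at the result, choose $i$, and run a residual mechanism $\mathcal M_i'$.
3. Combine the two outputs linearly.

Their main result, which we call the *decomposition theorem*, constructs a maximal $\mathcal M_*$ and residuals such that each pair $(\mathcal M_*,\mathcal M_i')$ is equivalent to $\mathcal M_i$. Its proof has to answer three questions. When can one mechanism be simulated from another? How much noise must $\mathcal M_*$ use? How is $\mathcal M_i$ rebuilt from the pair? In [1] each question gets its own argument. Singular value decompositions appear in three of the proofs, and the formula for the noise of $\mathcal M_*$ is quoted from Stott.

Here the three answers are placed in one cycle of implications, so that only the easy direction of each needs proof. Our contributions are these:

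- We prove the cycle (Theorem 3.2) with two substitutions into one inequality and two matrix products.
- We deduce the whole decomposition theorem, for any number of mechanisms, query matrices of any rank, and any basis of the shared queries. The closed form for two mechanisms is proved as well.
- We show that an auxiliary claim in [1], about the row space of *every* maximally common mechanism, is false (Example 5.3). Our proof does not use it, and the algorithms of [1] remain correct.

Section 2 fixes notation and Section 3 states the problem. Section 4 credits the classical ingredients and compares proofs. Section 5 gives the construction and Section 6 concludes. Complete proofs are in the two short appendices.

## 2 Notation and Background

A dataset is a vector $x$ of $d$ counts. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. If $P\succeq0$ and $v^TPv=0$, then $Pv=0$. In particular, a positive semidefinite matrix with trace zero is zero.

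For $C\succeq0$, the pseudoinverse $C^\dagger$ inverts $C$ on its row space and vanishes on its kernel. Thus $C^\dagger$ is symmetric, is positive definite on $\operatorname{rowspace}(C)$, and satisfies

$$C^\dagger CC^\dagger=C^\dagger,\qquad BC^\dagger C=B\quad\text{if }\operatorname{rowspace}(B)\subseteq\operatorname{rowspace}(C).$$

**Definition 2.1 (Linear Gaussian mechanism).** For a query matrix $B$ and a positive definite $\Sigma$, we write $\mathcal M=\langle B,\Sigma\rangle$ for the mechanism $\mathcal M(x)=Bx+N(0,\Sigma)$. Its *privacy cost matrix* is $C=B^T\Sigma^{-1}B$.

The cost matrix determines the privacy parameters of $\mathcal M$ [2]. It has the same kernel as $B$, and hence the same row space. Subscripts and primes on $\mathcal M$ carry over to $B$, $\Sigma$ and $C$. We allow the empty mechanism, which has no queries and cost matrix $0$.

The pair $(\mathcal M_a,\mathcal M_b)$ runs both mechanisms with independent noise. Its query matrix stacks $B_a$ on $B_b$ and its covariance is block diagonal, so its cost matrix is $C_a+C_b$.

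## 3 Problem Definition and Solution Overview

The definitions in this section are those of [1].

### 3.1 Answerability and Equivalence

**Definition 3.1.** $\mathcal M_b$ is *answerable* from $\mathcal M_a$ if there are matrices $A$ and $\Gamma\succeq0$ such that, for every $x$, the output $\mathcal M_b(x)$ is distributed as $A\mathcal M_a(x)$ plus independent $N(0,\Gamma)$ noise. Two mechanisms are *equivalent* if each is answerable from the other.

Answerability is transitive. Comparing means and covariances shows that it holds exactly when some $A$ satisfies

$$AB_a=B_b,\qquad A\Sigma_aA^T\preceq\Sigma_b.\tag{1}$$

Our tool is the following inequality. For any mechanism $\langle B,\Sigma\rangle$ and all real vectors $u,z$,

$$2u^TBz\;\le\;u^T\Sigma u+z^TCz,\qquad\text{with equality if }\Sigma u=Bz.\tag{2}$$

Indeed, the right side minus the left side is $(\Sigma u-Bz)^T\Sigma^{-1}(\Sigma u-Bz)$.

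**Theorem 3.2.** *For linear Gaussian mechanisms $\mathcal M_a$ and $\mathcal M_b$, the following are equivalent:*

- *(a) $\mathcal M_b$ is answerable from $\mathcal M_a$.*
- *(b) $C_b\preceq C_a$.*
- *(c) $\operatorname{rowspace}(B_b)\subseteq\operatorname{rowspace}(B_a)$ and $B_bC_a^\dagger B_b^T\preceq\Sigma_b$.*

*When they hold, (1) is satisfied by*

$$A=B_bC_a^\dagger B_a^T\Sigma_a^{-1}.\tag{3}$$

*In particular, two mechanisms are equivalent if and only if their cost matrices are equal.*

The equivalence of (a) and (b) is the answerability theorem of [1]. Condition (c) will give the constraints on the common mechanism, and (3) will be the reconstruction formula.

### 3.2 Common and Residual Mechanisms

**Definition 3.3.** Let $\mathcal M_1,\dots,\mathcal M_n$ be linear Gaussian mechanisms.

- A linear Gaussian mechanism is *common* if it is answerable from every $\mathcal M_i$.
- A common mechanism $\mathcal M_*$ is *maximally common* if it is equivalent to every common mechanism from which it is answerable.
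- Given $\mathcal M_*$, a linear Gaussian mechanism $\mathcal M_i'$ is a *residual* for $\mathcal M_i$ if $(\mathcal M_*,\mathcal M_i')$ is equivalent to $\mathcal M_i$.

**Remark 3.4.** As in the proofs of [1], maximality is among linear Gaussian mechanisms. For count data this restriction is necessary. The mechanisms $x_1+N(0,1)$ and $x_1+2x_2+N(0,1)$ share no nonzero linear query. Yet their outputs modulo 2 have the same distribution, and that distribution depends on the parity of $x_1$.

### 3.3 The Decomposition Theorem

**Theorem 3.5 (Xiao, Wang, Zhang and Kifer [1]).** *Let $\mathcal M_1,\dots,\mathcal M_n$ be linear Gaussian mechanisms, and let the rows of $B_*$ be any basis of*

$$V=\bigcap_i\operatorname{rowspace}(B_i).$$

*Algorithm 1 below returns a maximally common mechanism $\mathcal M_*=\langle B_*,\Sigma_*\rangle$ and a residual $\mathcal M_i'$ for every $\mathcal M_i$. Each $\mathcal M_i$ is recreated from $(\mathcal M_*,\mathcal M_i')$ by the linear map (6) and data-independent noise.*

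Theorems 5.1, 5.2, 5.4 and 5.5 are the four parts of this statement.

## 4 Related Work

In statistics, answerability is studied as the comparison of experiments. The criterion (b) goes back to Hansen and Torgersen [3], and Stępniak, Wang and Wu [4] compare linear experiments with general known covariances. Venkatesh and Schamberg [5] derive the criterion from results on broadcast channels. Kolchinsky [6] expresses it through posterior covariances and uses it to extract the information shared by Gaussian channels, with a log-determinant objective.

The matrix ingredients are also classical. Inequality (2) is Fenchel's inequality for a quadratic form [7, §3.3]. The equivalence of (b) and (c) is a case of Albert's Schur complement criterion [8]. The implication from (a) to (c) is the Gauss–Markov theorem, and (3) is the generalized least squares estimator, familiar from the matrix mechanism [9].

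Stott [10] classified the maximal lower bounds of two matrices in the order $\preceq$. His treatment of the semidefinite case already passes to the intersection of the ranges and inverts. Gaubert and Stott [11] characterize minimal upper bounds as minimizers of weighted traces. Recent work gives an exact algorithm [12] and extensions to operators [13]. The program (4) below, and the use of its trace objective to obtain maximality, are taken from [1], which credits the closed form (5) to Stott [14]. Our proof of (5) is the eigenbasis argument used for Helstrom's bound on distinguishing two quantum states [15].

The only earlier proof of the whole decomposition theorem that we know is the one in [1]. Its steps compare with ours as follows.

| Step | In [1] | Here |
|---|---|---|
| Answerability | Whitening, three matrix lemmas, singular value decompositions | Two substitutions in (2), then the map (3) |
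| Constraints on $\Sigma_*$ | Standardization, then right inverses | Condition (c) |
| Choice of $B_*$ | Change of basis and an enlargement argument | Change of basis only |
| Closed form | Quoted | One trace computation |
| Reconstruction | A separate singular value computation | The map (3) again |

One could also shorten [1] by inserting the best known proof of each step. The shortest route we know to (a)⇔(b) whitens both mechanisms, builds a contraction as in Douglas's lemma [16], and transposes it. That argument is about as long as our whole cycle, and it leaves the constraints and the reconstruction formula still to be derived. Using Albert's criterion instead requires proving that criterion and also the Gauss–Markov theorem. The cycle gives all of these conclusions together. The simplification we claim lies in this arrangement, not in a new ingredient.

## 5 Algorithms

Algorithm 1 is the construction of [1], written in terms of cost matrices. For symmetric $\Delta$, the matrix $|\Delta|$ has the same eigenvectors as $\Delta$ and the absolute values of its eigenvalues.

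**Algorithm 1: Decompose$(\mathcal M_1,\dots,\mathcal M_n;B_*)$.**

1. Set $S_i=B_*C_i^\dagger B_*^T$ for each $i$.
2. Let $\Sigma_*$ solve
$$\min_\Sigma\ \operatorname{trace}(\Sigma)\quad\text{subject to }\Sigma\succeq S_i\text{ for all }i.\tag{4}$$
For $n=2$, take
$$\Sigma_*=\tfrac12\bigl(S_1+S_2+|S_2-S_1|\bigr).\tag{5}$$
3. Factor $C_i-B_*^T\Sigma_*^{-1}B_*=R_i^TR_i$.
4. Return $\mathcal M_*=\langle B_*,\Sigma_*\rangle$ and $\mathcal M_i'=\langle R_i,I\rangle$.

### 5.1 The Common Mechanism

**Theorem 5.1.**

- *(i) Every common mechanism has row space contained in $V$. Every mechanism with row space equal to $V$ is equivalent to some $\langle B_*,\Sigma\rangle$.*
- *(ii) The mechanism $\langle B_*,\Sigma\rangle$ is common if and only if $\Sigma$ is feasible for (4).*
- *(iii) Problem (4) has a solution. Every solution $\Sigma_*$ is positive definite, and $\langle B_*,\Sigma_*\rangle$ is maximally common.*

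**Theorem 5.2.** *For $n=2$, the matrix (5) is the unique solution of (4).*

The row space theorem in [1, §5.1] also asserts that every maximally common mechanism has row space $V$, and so can be rewritten with query matrix $B_*$. This assertion fails, which is why the row space is a hypothesis in the second sentence of (i).

**Example 5.3.** Take $d=2$ and

$$\mathcal M_1(x)=(x_1,\,x_2)+N(0,I),\qquad \mathcal M_2(x)=(x_1,\,x_1+x_2)+N(0,I).$$

The mechanism $\mathcal M_c(x)=x_1+N(0,1)$ is common. Suppose $C_c\preceq C\preceq C_i$ for $i=1,2$. Then for all $z$,

$$0\le z^T(C-C_c)z\le\min\{z_2^2,\ (z_1+z_2)^2\}.$$

So $C-C_c$ annihilates $(1,0)$ and $(1,-1)$, and $C=C_c$. By Theorem 3.2, $\mathcal M_c$ is maximally common. Its row space is a line, although $V=\mathbb R^2$.

### 5.2 The Residual Mechanisms

**Theorem 5.4.** *Let $\mathcal M_*$ be common. Then $\mathcal M_i'$ is a residual for $\mathcal M_i$ if and only if $C_*+C_i'=C_i$. A factorization $C_i-C_*=R_i^TR_i$ always exists, and any such factorization gives a residual $\langle R_i,I\rangle$.*

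### 5.3 Recreating the Target Mechanisms

**Theorem 5.5.** *Let $\mathcal M_*$ be common and let $\mathcal M_i'$ be any residual for $\mathcal M_i$. Put*

$$\mathcal Y=A_*\mathcal M_*+A_i'\mathcal M_i',\qquad A_*=B_iC_i^\dagger B_*^T\Sigma_*^{-1},\qquad A_i'=B_iC_i^\dagger (B_i')^T(\Sigma_i')^{-1}.\tag{6}$$

*Then $\Gamma=\Sigma_i-A_*\Sigma_*A_*^T-A_i'\Sigma_i'(A_i')^T$ is positive semidefinite, and $\mathcal Y(x)+N(0,\Gamma)$ is distributed as $\mathcal M_i(x)$. Moreover, $\mathcal Y$ is equivalent to $\mathcal M_i$.*

The covariance of $\mathcal Y$ may be singular. Definition 3.1 applies to it unchanged.

**Remark 5.6.** These are exactly the matrices of [1]. If $W^TW=C_i$, the standard identity $W^\dagger=(W^TW)^\dagger W^T$ gives

$$(W^T)^\dagger=WC_i^\dagger,\qquad W^\dagger(W^\dagger)^T=C_i^\dagger.$$

Taking $W$ to be the standardized query matrix of [1] shows that the constraint matrix $B_*W^\dagger(W^\dagger)^TB_*^T$ used there is $S_i$. Taking $W=\Sigma_i^{-1/2}B_i$ shows that the reconstruction prefactor $\Sigma_i^{1/2}(B_i^T\Sigma_i^{-1/2})^\dagger$ used there is $B_iC_i^\dagger$.

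## 6 Conclusions

The decomposition theorem rests on one fact: if a linear Gaussian mechanism is answerable from another at all, it is answerable by least squares followed by added noise. One completed square proves this fact together with the cost matrix criterion. The common mechanism then comes from a trace comparison, the residuals from subtracting cost matrices, and the reconstruction from the same least squares map.

## A Proofs from Section 3

**Proof of Theorem 3.2.**

*(a)⇒(b).* Let $A$ satisfy (1). Given $z$, put $u=\Sigma_b^{-1}B_bz$. Apply the equality case of (2) to $\mathcal M_b$, and then (2) to $\mathcal M_a$:

$$z^TC_bz=2u^TB_bz-u^T\Sigma_bu\le2(A^Tu)^TB_az-(A^Tu)^T\Sigma_a(A^Tu)\le z^TC_az.$$

*(b)⇒(c).* If $B_az=0$, then $z^TC_bz\le z^TC_az=0$, so $B_bz=0$. This gives the row space inclusion. Write $S=B_bC_a^\dagger B_b^T$. Given $u$, put $z=C_a^\dagger B_b^Tu$, so that $u^TB_bz$ and $z^TC_az$ both equal $u^TSu$. By (b), and then (2) for $\mathcal M_b$,

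$$u^TSu=2u^TB_bz-z^TC_az\le2u^TB_bz-z^TC_bz\le u^T\Sigma_bu.$$

*(c)⇒(a).* The matrix (3) satisfies

$$AB_a=B_bC_a^\dagger C_a=B_b,\qquad A\Sigma_aA^T=B_bC_a^\dagger C_aC_a^\dagger B_b^T=B_bC_a^\dagger B_b^T\preceq\Sigma_b.\qquad\blacksquare$$

## B Proofs from Section 5

**Proof of Theorem 5.1.**

(i) The inclusion follows from (1). If $\mathcal M_c$ has row space $V$, then $B_c=LB_*$, and $L$ has independent columns because $\operatorname{rank}B_c=\dim V$. The mechanism $\langle B_*,(L^T\Sigma_c^{-1}L)^{-1}\rangle$ has cost matrix $C_c$, so it is equivalent to $\mathcal M_c$.

(ii) This is (a)⇔(c) of Theorem 3.2, applied to each $\mathcal M_i$.

(iii) Each $S_i$ is positive definite, since the rows of $B_*$ are independent and lie in $\operatorname{rowspace}(C_i)$. So the feasible set consists of positive definite matrices. It is closed, it contains $\sum_iS_i$, and a bound on the trace bounds all entries. Hence a minimizer $\Sigma_*$ exists. For any minimizer, $\mathcal M_*=\langle B_*,\Sigma_*\rangle$ is common by (ii).

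Suppose $\mathcal M_*$ is answerable from a common mechanism $\mathcal M_c$. The row space of $B_c$ both contains $V$ and lies in $V$. By (i) and (ii), we may assume that $\mathcal M_c=\langle B_*,\Sigma\rangle$ with $\Sigma$ feasible. In (1), the equation $AB_*=B_*$ forces $A=I$, so $\Sigma\preceq\Sigma_*$. Since $\operatorname{trace}(\Sigma)\ge\operatorname{trace}(\Sigma_*)$, we get $\Sigma=\Sigma_*$. ∎

**Proof of Theorem 5.2.** Let $\Delta=S_2-S_1$ and let $\Sigma_*$ be given by (5). The matrices

$$\Sigma_*-S_1=\tfrac12(|\Delta|+\Delta),\qquad\Sigma_*-S_2=\tfrac12(|\Delta|-\Delta)$$

are positive semidefinite, so $\Sigma_*$ is feasible. Let $\{v_j\}$ be an orthonormal eigenbasis of $\Delta$. Each $v_j$ is annihilated by one of these two matrices, say $\Sigma_*v_j=S_{i(j)}v_j$. For any feasible $\Sigma$,

$$\operatorname{trace}(\Sigma-\Sigma_*)=\sum_jv_j^T(\Sigma-S_{i(j)})v_j\ge0.$$

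Equality forces $\Sigma v_j=S_{i(j)}v_j=\Sigma_*v_j$ for every $j$, so $\Sigma=\Sigma_*$. ∎

**Proof of Theorem 5.4.** The pair $(\mathcal M_*,\mathcal M_i')$ has cost matrix $C_*+C_i'$, so the first claim follows from Theorem 3.2. The same theorem gives $C_i-C_*\succeq0$. This matrix therefore factors as $R_i^TR_i$, which is the cost matrix of $\langle R_i,I\rangle$. ∎

**Proof of Theorem 5.5.** Apply Theorem 3.2 with $\mathcal M_a=(\mathcal M_*,\mathcal M_i')$ and $\mathcal M_b=\mathcal M_i$. Here $C_a=C_i$, so (3) is the block matrix $[\,A_*\ \ A_i'\,]$. Then (1) says that $\mathcal Y(x)$ has mean $B_ix$ and that $\Gamma\succeq0$. Adding $N(0,\Gamma)$ thus gives the distribution of $\mathcal M_i(x)$. Conversely, $\mathcal Y$ is answerable from the pair, which is answerable from $\mathcal M_i$. ∎

Together these four theorems prove Theorem 3.5.
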